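# Dictionary-based Canonical Polyadic Decomposition and the rank threshold $nm/k$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Dictionary-based Canonical Polyadic Decomposition (DCPD), the columns of one factor are $k$-sparse in a known dictionary. Experiments suggest that this constraint makes the factors easier to identify. This work quantifies the gain for $n\times m\times m$ tensors whose two other factors are random. A polynomial-time algorithm, which needs no initial guess, recovers all the factors up to rank $nm/k$, ignoring logarithmic factors. The constrained factor is deterministic, with weakly correlated and well-spread columns, and for $n\le m$ the dictionary is arbitrary. For cubic tensors, constraining one mode thus moves the known limit of efficient algorithms from rank $n^{3/2}$ to $n^2/k$. For tall tensors and incoherent dictionaries, recovery holds even at ranks where the unconstrained model is not identifiable. Conversely, low-degree polynomial estimators fail above rank $nm/\min(k,\sqrt n)$, for every unit-norm tight frame.

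## 1 Introduction

The Canonical Polyadic Decomposition (CPD) writes a tensor as a sum of rank-one terms. Cohen (2021) proposed to constrain one factor to the form $DX$, where the dictionary $D$ is known and each column of $X$ has at most $k$ nonzero entries. That work left open the identifiability of the model for $k>1$, and its algorithms have no global guarantee. We address both points in the following setting.

**Definition 1 (Planted DCPD).** Fix a dictionary $D\in\mathbb R^{n\times d}$ with unit-norm atoms and a code matrix $X\in\mathbb R^{d\times r}$, and set $A^*=DX$. Draw the columns of $B^*,C^*\in\mathbb R^{m\times r}$ independently and uniformly on the unit sphere. Given $D$ and
$$Y=\sum_{i=1}^r a_i^*\otimes b_i^*\otimes c_i^*,$$
recover the three factors, up to the order and the signs of their columns.

### 1.1 Motivations

One can always compute an unconstrained CPD and then sparse code its first factor. The dictionary is most useful where this strategy fails, which happens in two ways.

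- **The CPD is unique but out of reach.** For $n=m$, generic decompositions are unique up to ranks of order $n^2$. Known polynomial-time algorithms stop near $n^{3/2}$, even with random factors.
- **The CPD is not identifiable.** If $r>m^2$, then $Y$ does not determine an unconstrained first factor, even when $B^*$ and $C^*$ are given.

### 1.2 Contributions

The first contribution is an algorithm that covers both situations (Theorem 1). Its main condition is that $k\|DX\|^2$ is smaller than $m$ by logarithmic factors. When the columns of $DX$ are well spread, this allows ranks up to $nm/k$.

The second contribution is a matching lower bound for low-degree polynomials (Theorem 2). For random codes and $n=m$, the two results give the following picture, up to logarithmic factors.

| Sparsity | Polynomial-time recovery | Failure of low-degree polynomials |
|---|---|---|
| $k\le\sqrt n$ | $r\ll n^2/k$ | $r\gg n^2/k$ |
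| $k\ge\sqrt n$ | no gain over $n^{3/2}$ is claimed | $r\gg n^{3/2}$ |

The algorithm rests on two arguments. The first isolates a component with logarithmically many atoms, although each atom may be shared by many components. The second proves local convergence far beyond rank $n^{3/2}$, by following the derivative of the iterates with respect to the random factors.

### 1.3 Structure

Section 2 reviews earlier work. Section 3 presents the algorithm and Section 4 the lower bound. Proofs are gathered in Appendix A.

### 1.4 Notations

The columns of $A,B,C$ are $a_i,b_i,c_i$, and those of $D,X$ are $D_j,X_i$. We write $\theta=(A,B,C)$ and $\theta_i=(a_i,b_i,c_i)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for linear maps. Contractions of a tensor are written $Y(x,\cdot,\cdot)$, $Y(\cdot,y,z)$, and so on. For a matrix $U$ with $m$ rows, $K(U)$ is the largest spectral norm of a submatrix made of at most $m$ columns.

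Throughout, $c_0$ is a sufficiently large absolute constant, $m\ge2$, $k\ge 1$, and $L$ is any number with $L\ge c_0\log(nmd)$. The notation $x\lesssim y$ means $x\le L^{O(1)}y$, with an absolute exponent that **does not depend on $c_0$**. Running times count real arithmetic operations and singular value decompositions.

## 2 Background

### 2.1 Overcomplete tensor decompositions

Generic uniqueness of the CPD holds up to ranks of order $n^2$ in the cubic case (Bocci et al., 2014). For random symmetric tensors, polynomial-time algorithms reach rank $n^{3/2}$ up to logarithmic factors (Ma et al., 2016; Ding et al., 2022). Wein (2023) showed that low-degree polynomials fail beyond that rank. Jha et al. (2026) reach rank $n^{3/2}\sqrt\ell$ in time $n^{\tilde O(\ell)}$, which is $\exp(\tilde O(n/k^2))$ at rank $n^2/k$.

Anandkumar et al. (2014) analyzed alternating rank-one updates, followed by a phase that removes their bias, for $r=o(n^{3/2})$. Our local iterations have the same two phases, with a different analysis.

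### 2.2 Models closely related to DCPD

Cohen and Gillis (2018) treated $k=1$. They obtain uniqueness when the CPD is already unique, or under conditions that include $\operatorname{spark}(D)>r$ and hence force $r\le n$. Sharan et al. (2019) factor first and sparse code afterwards, so they inherit the limits of the unconstrained problem.

Sun et al. (2017) treat three sparse factors with $r=o(n^{3/2})$. Rambhatla et al. (2020) treat two sparse factors with $r=O(n)$, from a good initial point. A transition at $k=\sqrt n$ is known for a sparse spike in independent Gaussian noise (Choo and d'Orsi, 2021). In our model there is no added noise, and only the other components hide a given one.

## 3 Recovery below the threshold

### 3.1 Assumptions and main result

We make four assumptions, all deterministic.

- **(H1)** $1/L\le\|a_i^*\|\le1$ and $\|X_i\|_1\le\sqrt k$ for all $i$.
- **(H2)** $|\langle a_i^*,a_l^*\rangle|\le L^{-c_0}$ for $i\ne l$.
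- **(H3)** $k\|A^*\|^2\le L^{-c_0}m$.
- **(H4)** One of the following holds, where $P_i$ is the orthogonal projector onto $V_i$.
  - **(a)** $n\le m$. We then set $V_i=\mathbb R^n$.
  - **(b)** Distinct atoms satisfy $|\langle D_j,D_{j'}\rangle|\le 1/(4Lk)$, the nonzero entries of $X$ have magnitude at least $1/(L\sqrt k)$, and $\|\sum_iP_i\|\le L^{-c_0}m$. Here $V_i$ is the span of the atoms used by $X_i$.

**Theorem 1.** *Assume (H1)–(H4). With probability at least $1-e^{-L}$ over $B^*$ and $C^*$, the following holds for every $\epsilon\in(0,1)$. Algorithm 1 finds $r$ and returns $(A^*,B^*,C^*)$, up to order and signs, with Frobenius error at most $\epsilon$. Its running time is polynomial in $n,m,d$ and $\log(1/\epsilon)$.*

In case (a) the dictionary is arbitrary and only the $\ell_1$ norm of the codes matters. A $k$-sparse code whose atoms have smallest singular value $\sigma$ satisfies the $\ell_1$ bound with $k/\sigma^2$ in place of $k$. Passing from $A^*$ to $X$ is then ordinary sparse coding. In case (b), $n$ is unrestricted and the algorithm also finds the support of $X$.

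If $\|A^*\|^2$ is of order $r/n$ and $\|\sum_iP_i\|$ is of order $rk/n$, the two spectral conditions both read $r\ll nm/k$. For polylogarithmic $k$, no method can improve this by more than logarithmic factors. Indeed, even with $A^*$ known, there remain $r(2m-1)$ unknowns for $nm^2$ equations. When $n\gg mk$, the admissible ranks exceed $m^2$, so the dictionary identifies a decomposition that the unconstrained model cannot.

The rest of this section assumes (H1)–(H4) and uses the parameters
$$\alpha=\|A^*\|,\quad \eta=\frac{\alpha}{\sqrt m},\quad \nu=L^{-c_0/6},\quad \Delta=\frac1{2L^2\sqrt k},\quad \gamma=\frac{\Delta}{20L},\quad\zeta=\Delta\sqrt\nu,\quad t_0=\lceil3L\rceil .$$
By (H3), $\eta\le\nu^3/\sqrt k\lesssim\nu^3\Delta$.

### 3.2 The slices along the atoms almost commute

Set
$$Y_j=Y(D_j,\cdot,\cdot),\qquad H_j=\begin{pmatrix}0&Y_j\\Y_j^T&0\end{pmatrix}.$$
There may be far more components than dimensions. Nevertheless, any few slices are nearly diagonal in common orthonormal bases.

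**Proposition 1.** *With probability at least $1-e^{-2L}$, the following holds for every set $S$ of at most $L$ atoms. Put $\omega_i=\max_{j\in S}|\langle D_j,a_i^*\rangle|$. There are a set $I$ of at most $m/2$ components and orthonormal families $(\bar b_i)_{i\in I}$ and $(\bar c_i)_{i\in I}$ such that $\omega_i\lesssim\eta$ for $i\notin I$, and*
$$\|(B_I^*-\bar B)\operatorname{diag}(\omega_I)\|+\|(C_I^*-\bar C)\operatorname{diag}(\omega_I)\|\lesssim\eta,$$
$$\Big\|Y_j-\sum_{i\in I}\langle D_j,a_i^*\rangle\,\bar b_i\bar c_i^T\Big\|\lesssim\eta\qquad(j\in S).$$

Call $\pm D^Ta_i^*\in\mathbb R^d$ the two *signatures* of component $i$. Their entries are approximate joint eigenvalues of the $H_j$. If $p$ is zero or any signature other than $D^Ta_i^*$, then (H1) and (H2) give $\langle X_i,D^Ta_i^*-p\rangle\ge1/(2L^2)$. Since $\|X_i\|_1\le\sqrt k$,
$$\text{signatures are at $\ell_\infty$ distance at least $\Delta$ from each other and from }0.\tag{1}$$
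Thus any two signatures can be told apart by a single atom, which allows a bisection.

A *query* is a list $q=((j_1,w_1),\dots,(j_t,w_t))$ with $w_s\in\zeta\mathbb Z\cap[-2,2]$ and $|w_1|\ge3\Delta/4$. The algorithm keeps a list of the components already found, each with a triple $(a,b,c)$ and an estimated signature $\hat p$. Let $F$ be the set of listed components with $|\hat p_{j_1}|\ge\Delta/8$. The matrix $M_q$ is the vertical stack of the blocks
$$H_{j_s}-w_s\mathrm{Id}\quad(s\le t),\qquad \Delta\begin{pmatrix}B_F^T&0\\0&C_F^T\end{pmatrix}.$$
Its singular values are written in increasing order, $\sigma_1(q)\le\sigma_2(q)\le\cdots$. Stacking is a known test for approximate joint eigenvalues (Cerjan et al., 2023). The last block prevents a component from being found twice.

### 3.3 Removing the interference between components

For $\chi\in\{0,1\}$, let $R_i=Y-\chi\sum_{l\ne i}a_l\otimes b_l\otimes c_l$. The map $\mathcal T_\chi$ performs the simultaneous updates
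$$a_i^+=P_iR_i(\cdot,b_i,c_i),\qquad b_i^+=\frac{R_i(a_i,\cdot,c_i)}{\|R_i(a_i,\cdot,c_i)\|},\qquad c_i^+=\frac{R_i(a_i,b_i,\cdot)}{\|R_i(a_i,b_i,\cdot)\|}.$$
The map $\mathcal T_0$ is a power iteration, and acts on each triple separately. The map $\mathcal T_1$ is a parallel form of hierarchical alternating least squares, and fixes $\theta^*$.

**Proposition 2.** *Let $\hat\theta=\mathcal T_0^{t_0}\theta^*$. With probability at least $1-e^{-2L}$:*

1. *$K(\hat B-B^*)+K(\hat C-C^*)\lesssim\nu$.*
2. *If unit vectors $b,c$ are within $\nu^{2/5}$ of $b_i^*,c_i^*$, then $t_0$ steps of $\mathcal T_0$ from $(P_iY(\cdot,b,c),b,c)$ end within $e^{-2L}$ of $\hat\theta_i$.*
3. *Suppose that each $\theta_i$ is within $e^{-2L}$ of $\hat\theta_i$, with $a_i\in V_i$ and unit $b_i,c_i$. Then $\|\mathcal T_1^t\theta-\theta^*\|_F\le2^{t_0-t}$ for all $t\ge t_0$.*

The power iteration makes the starting point of $\mathcal T_1$ almost independent of the search that produced it. It is therefore enough to analyze one trajectory, which depends smoothly on the random factors.

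### 3.4 The complete algorithm

**Algorithm 1.** *Input:* $Y,D,k,L,\epsilon$, and the case of (H4).

1. Start with an empty list. While some query $q$ of length one has $\sigma_1(q)\le2\gamma$, pick one and do the following.
   - **Bisect.** While $\sigma_2(q)-\sigma_1(q)<\gamma$, append one pair to $q$. With $t$ the new length, choose among the extensions with $\sigma_1\le2t\gamma$ one that has the fewest singular values in $[0,\Delta/4-t\gamma]$.
   - **Read the signature.** Let $u\in\mathbb R^{2m}$ be a unit right singular vector for $\sigma_1(q)$. For each $j$, weight each eigenvalue of $H_j$ by the squared inner product of its eigenvector with $u$. Let $\hat p_j$ be the weighted median.
   - **Find the subspace.** In case (a), take $V=\mathbb R^n$. In case (b), take the span of the atoms with $|\hat p_j|\ge1/(2L\sqrt k)$.
   - **Polish.** Let $b,c$ be the normalized halves of $u$. Apply $t_0$ steps of $\mathcal T_0$ to $(P_VY(\cdot,b,c),b,c)$ and add the result to the list.
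2. Apply $t_0+\lceil\log_2(1/\epsilon)\rceil$ steps of $\mathcal T_1$ to the list and return it.

**Proposition 3.** *On the events of Propositions 1 and 2, Step 1 lists each component exactly once, using queries of length at most $1+\log_2(2m)$. It finds the correct subspace $V_i$ and, up to signs, a triple within $e^{-2L}$ of $\hat\theta_i$.*

## 4 A lower bound above the threshold

Let $DD^T=(d/n)\mathrm{Id}$, and let $k\le n$ be an integer. A *random term* is
$$v=Dx\otimes b\otimes c,\qquad x=k^{-1/2}\sum_{s=1}^k\varepsilon_se_{j_s},$$
where the signs $\varepsilon_s$, the indices $j_s$ and the unit vectors $b,c$ are independent and uniform. Note that $\mathbb E\|v\|_F^2=1$.

**Definition 2 (Random DCPD).** Let $v_0,v_1,\dots$ be random terms, let $\lambda_i$ be uniform on $[1/L,1]$, and let $N$ be Poisson with mean $\rho$, all independent. The observation is
$$Y=2v_0+\sum_{i=1}^N\lambda_iv_i .$$

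As in Wein (2023), one term is made heavier so that an estimator has a definite target.

**Theorem 2.** *There is an absolute constant $c_1$ such that the following hold.*

1. *If $\rho\ge L^{c_1}nm/\min(k,\sqrt n)$, then every polynomial map $\hat v$ of degree at most $\sqrt L/3$ satisfies*
$$\mathbb E\|\hat v(Y)-v_0\|_F^2\ge1-1/m .$$
2. *Suppose that $L^{c_1}\le k\le\min(\sqrt n,L^{-c_1}m)$, and that either $n\le m$ or $D$ has coherence at most $1/(L^2k)$. If $\rho\le L^{-c_1}nm/k$, then all the terms, including $v_0$, are recovered in the sense of Theorem 1 with probability at least $1-e^{-L/2}$.*

The zero estimator has error $1$, so the first statement leaves polynomials almost no advantage. The parameter $L$ is free. A polylogarithmic $L$ gives bounds that match up to logarithmic factors, and a small power of $m$ rules out polynomially large degrees.

The proof uses the random weights to show that, for polynomials, the other components hide $v_0$ about as well as independent Gaussian noise. This leads to a cumulant bound of the kind obtained by Schramm and Wein (2022) for Gaussian models.

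## 5 Conclusions and open questions

A sparsity constraint on one mode permits efficient recovery up to rank $nm/k$, including ranks where the unconstrained model is not identifiable. For $k\le\sqrt n$, low-degree polynomials do not go further. This is evidence of hardness within a restricted model of computation, and is not a lower bound for all algorithms.

The analysis is noiseless, and its logarithmic factors are too large for practical use. It would be useful to allow strongly correlated columns, such as nonnegative spectra, and to weaken the randomness of $B^*$ and $C^*$. Whether the alternating algorithm of Cohen (2021) reaches the same ranks remains open.

## A Proofs

Write $\beta=\|\sum_iP_i\|$. From (H1), $\alpha\ge1/L$ and $r\le L^2n\alpha^2$. In both cases of (H4), it follows that
$$\dim V_i\le m,\qquad\beta\lesssim m\alpha^2,\qquad r\le nm,\qquad m\ge L^{c_0-2},\qquad m^{-1/2}\lesssim\eta\le\nu^3 .$$
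Since $c_0$ is large, any fixed positive power of $\nu$ absorbs the factor hidden in $\lesssim$.

We use the matrix Bernstein, Chernoff and Gaussian series inequalities (Tropp, 2015). The last one states that a centered Gaussian $d_1\times d_2$ matrix $G$ satisfies
$$\mathbb E\|G\|\le\sqrt{2v\log(d_1+d_2)},\qquad\mathbb P(\|G\|\ge s)\le(d_1+d_2)e^{-s^2/2v}.$$
Here $v$ is the larger of the two *variances* $\sup_x\mathbb E\|G^Tx\|^2$ and $\sup_y\mathbb E\|Gy\|^2$, taken over unit vectors. All dimensions below are $e^{O(L)}$.

### A.1 Proof of Proposition 1

There are at most $e^{L^2}$ sets $S$, so fix one. Each estimate below fails with probability at most $e^{O(L)-L^4}$.

Order the components by decreasing $\omega_i$. Since $\|\omega\|\le\sqrt L\,\alpha$, we have $\omega_i\lesssim\alpha/\sqrt i$. Let $I$ consist of the first $\min(r,\lfloor m/2\rfloor)$ indices. Then $\omega_i\lesssim\eta$ outside $I$.

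Write $b_i^*=g_i/\|g_i\|$ with $g_i\sim\mathcal N(0,\mathrm{Id}/m)$. Let $G_I=\bar BR$ be the Gram–Schmidt factorization of $(g_i)_{i\in I}$. By Bartlett's decomposition, the entries of $R$ above the diagonal are independent $\mathcal N(0,1/m)$ variables, and $mR_{ii}^2\sim\chi^2_{m-i+1}$.

The strictly upper part of $R\operatorname{diag}(\omega_I)$ has variances at most $\max_ii\omega_i^2/m$ and $\|\omega\|^2/m$. Its norm is therefore $\lesssim\eta$. On the diagonal, $|R_{ii}-1|\omega_i\lesssim\sqrt{i/m}\,\omega_i\lesssim\eta$. Moreover, $\|G_I\|\lesssim1$ and $|\|g_i\|-1|\lesssim m^{-1/2}$. This proves the bound for $B_I^*-\bar B$, and also $\|B_I^*\|\lesssim1$. The same holds for $C^*$.

For $j\in S$, put $w_i=\langle D_j,a_i^*\rangle$, so that $|w_i|\le\omega_i$. The previous bounds give
$$\|B_I^*\operatorname{diag}(w_I)C_I^{*T}-\bar B\operatorname{diag}(w_I)\bar C^T\|\lesssim\eta.$$
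The remainder $\sum_{i\notin I}w_ib_i^*c_i^{*T}$ has independent centered terms of norm $\lesssim\eta$, and variances at most $\alpha^2/m$. By the matrix Bernstein inequality, its norm is $\lesssim\eta$. ∎

### A.2 A useful lemma

This lemma localizes the Maurey–Pisier rotation argument (Pisier, 1986) to an event of high probability.

**Lemma 1.** *Let $g,h\in\mathbb R^{2mr}$ have independent $\mathcal N(0,1/m)$ entries. Let $Z$ be an $e^{O(L^2)}$-Lipschitz map into a finite-dimensional normed space, with $\mathbb EZ(g)=0$. Suppose that $\mathbb E_h\|dZ(g)[h]\|\le s$ for $g\in\Omega$, where $s\ge1/m$. Then $\|Z(g)\|\lesssim s$, except with probability $e^{-L^4}+e^{O(L^2)}\mathbb P(g\notin\Omega)$.*

*Proof.* Put $g_\varphi=g\sin\varphi+h\cos\varphi$ and $h_\varphi=g\cos\varphi-h\sin\varphi$. This pair has the same law as $(g,h)$, and almost surely
$$Z(g)=\mathbb E_h\int_0^{\pi/2}dZ(g_\varphi)[h_\varphi]\,d\varphi .$$
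Split the integrand according to whether $g_\varphi\in\Omega$. The $p$-th moment norm of a seminorm of a Gaussian vector is $O(\sqrt p)$ times its mean. By the Jensen and Minkowski inequalities, the first part thus has $p$-th moment norm $O(\sqrt p\,s)$. The second part has expected norm at most $e^{O(L^2)}\mathbb P(g\notin\Omega)$. Apply Markov's inequality to each part, with $p=L^4$ for the first. ∎

### A.3 Proof of Proposition 2

**The reference trajectory.** Generate each column of $B^*,C^*$ as $g_i/\max(\|g_i\|,1/2)$, where $g_i$ is the corresponding block of $g$. Start from $\theta^0=\theta^*$, and apply $t_0$ steps of $\mathcal T_0$ followed by $t_0$ steps of $\mathcal T_1$.

For this proof only, truncate the updates: divide by $\max(\|\cdot\|,L^{-3})$, and project each $a_i^+$ onto the ball of radius $2$. Each map $g\mapsto\theta^t$ is then $e^{O(L^2)}$-Lipschitz. The trajectory commutes with the following sign changes, which preserve the law of $g$:

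- negating $B$;
- negating $C$;
- negating both $b_i$ and $c_i$ for one index $i$.

These symmetries make the quantities to which we apply Lemma 1 centered.

Write $\theta=\theta^t$ and $\delta=\theta-\theta^*$. Let $\|d\delta\|$ be the operator norm of the derivative of $\delta$ with respect to $g$, for the Frobenius norm. Let $\Omega_t$ be the event that all truncations so far are strictly inactive and that
$$\max_i\|\delta_i\|\le\nu^2,\qquad\|d\delta\|\le\nu,\qquad\|A\|\le2\alpha.\tag{2}$$
The event $\Omega_0$ fails with probability at most $e^{-L^4}$. Steps 1–5 derive $\Omega_{t+1}$ from $\Omega_t$ with a bounded number of rounds of Lemma 1, each with a union bound over $e^{O(L)}$ choices. Hence
$$\mathbb P(\Omega_{t+1}^c)\le e^{O(L^2)}\big(\mathbb P(\Omega_t^c)+e^{-L^4}\big).$$
All the estimates then hold for all $t\le2t_0$, except with probability $e^{O(L^3)-L^4}\le e^{-2L}$. Hidden factors do not accumulate over time, because the bounds in (2) are explicit.

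**Gaussian replacement.** A *factor* means one of $A,A^*,B,B^*,C,C^*$, and $\theta',\theta''$ denote any triples of factors. On $\Omega_t$, each factor has columns of norm at most $2$ and a derivative of norm at most $3$. In mode 1, columns with distinct indices have inner products $\lesssim\nu^2$.

Let $\Xi$ have independent Gaussian columns $\xi_i$, with covariance $P_i/m$ in mode 1 and $\mathrm{Id}/m$ in modes 2 and 3. In every mode, $\mathbb E\|\xi_i\|^2\le1$ and $\mathbb E\langle\xi_i,x\rangle^2\le\|x\|^2/m$.

Given $g$, the derivative $dU[h]$ of a factor is Gaussian, with covariance at most $\|dU\|^2$ times that of $\Xi$. Any seminorm of $dU[h]$ therefore has expectation at most $\|dU\|$ times that of $\Xi$. So, to apply Lemma 1 to a centered multilinear expression in the factors, **it suffices to bound the expression with one occurrence of a factor replaced by $\Xi$**, all others being fixed.

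**Step 1: single modes.** For factors $U,U'$ of the same mode, 2 or 3,
$$K(U)\lesssim1,\qquad\max_{i\ne l}|\langle u_i,u_l'\rangle|\lesssim m^{-1/2},\qquad\Big\|\sum_iP_i\otimes u_iu_i^T\Big\|\lesssim\alpha^2.\tag{3}$$
For the first bound, $\mathbb EK(\Xi)\lesssim1$ by Gaussian concentration and a union bound over sets of columns. For the second, each replaced entry has variance $O(1/m)$. The third quantity is the squared norm of the map $(x_i\in V_i)_i\mapsto\sum_ix_i\otimes u_i$, whose replacement has variances at most $1$ and $\beta/m$.

The argument for the first bound also gives $K(B-B^*)+K(C-C^*)\lesssim\nu$, since $\|d\delta\|\le\nu$. This is claim 1.

Sort any weights $w_i\ge0$ in decreasing order and cut them into groups of $m$. The largest weight of a group is at most the average of the preceding group. Hence, for all such weights at once,
$$\Big\|\sum_iw_iu_iu_i^T\Big\|\lesssim\max_iw_i+\frac1m\sum_iw_i.\tag{4}$$
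This also holds with $\mathbb E\xi_i\xi_i^T$ in place of $u_iu_i^T$.

**Step 2: the Jacobian of the model.** Let $J_i'$ be the derivative at $\theta_i'$ of $(a,b,c)\mapsto a\otimes b\otimes c$, on $V_i\times\mathbb R^m\times\mathbb R^m$. Put $J'=[J_1',\dots,J_r']$. This map has three pieces, each of the form $y\mapsto\sum_iy_i\otimes v_i\otimes u_i$ up to the order of the modes.

Replacement turns a piece into $[G_1,\dots,G_r]$, with $G_iy=y\otimes\xi_i\otimes u_i$. Up to identity factors, $m\sum_i\mathbb EG_iG_i^T$ equals $UU^T$ if $U$ is in mode 1, and $\sum_iP_i\otimes u_iu_i^T$ otherwise. Thus, for every tensor $Q$,
$$\sum_i\mathbb E\|G_i^TQ\|^2\lesssim\eta^2\|Q\|_F^2.\tag{5}$$
The other variance is at most $\max_i\|u_i\|^2$. Therefore $\|J'\|\lesssim1$.

The mode-1 piece of $J'$ differs from its value at $\theta^*$ by at most two pieces, each containing $B-B^*$ or $C-C^*$. Replacing that difference gains a factor $\nu$. Replacing the other factor gives variances $\lesssim\eta^2+\nu^4$. The two mode-1 pieces thus differ by $\lesssim\nu$.

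**Step 3: mixed second derivatives.** Define the interference
$$f(\theta',\theta'')=\sum_{i\ne l}\langle a_i',a_l''\rangle\langle b_i',b_l''\rangle\langle c_i',c_l''\rangle .$$
Its mixed Hessian has entries $J_i'^TJ_l''$ for $i\ne l$, and splits into nine blocks according to the modes. We claim that
$$\text{the $(A',A'')$ block has norm}\lesssim\nu,\quad\text{and the other eight have norm}\lesssim\nu^2.\tag{6}$$
In each of the eight blocks, entry $(i,l)$ is odd under the sign change at $i$ or at $l$. These blocks are therefore centered. Up to transposition, replacement leads to the matrix $G=(J_i'^TG_l)_{i\ne l}$. By (5),
$$\mathbb E\|G^Tx\|^2=\sum_l\mathbb E\|G_l^T(J'x-J_l'x_l)\|^2\lesssim\eta^2\|J'x\|^2+\frac1m\sum_l\|J_l'x_l\|^2\lesssim\eta^2\|x\|^2 .$$

For the other variance, the $G_l$ are independent and centered, so it suffices to fix $l$ and a unit vector $y$. Write $G_ly=x_1\otimes x_2\otimes x_3$, where $(x_1,x_2,x_3)$ is a permutation of $(y,\xi_l,u_l'')$. We must bound
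$$\mathbb E\sum_{i\ne l}\Big(\|P_ix_1\|^2\langle b_i',x_2\rangle^2\langle c_i',x_3\rangle^2+\langle a_i',x_1\rangle^2\|x_2\|^2\langle c_i',x_3\rangle^2+\langle a_i',x_1\rangle^2\langle b_i',x_2\rangle^2\|x_3\|^2\Big).$$

- In the first sum, one of $x_2,x_3$ is not $y$, and contributes a factor $\lesssim1/m$ by (3) or by its Gaussian law. What remains is $\lesssim1+\beta/m\lesssim\alpha^2$ by (4).
- The second sum is $\lesssim\alpha^2/m$ if $x_3$ is not $y$. Otherwise, the weights $\mathbb E\langle a_i',x_1\rangle^2$ have maximum $\lesssim\nu^4$ and sum $\lesssim\alpha^2$, so (4) gives $\lesssim\nu^4$.
- The third sum is symmetric to the second.

This proves (6) for the eight blocks. When $\theta'=\theta''=\theta^*$, the $(A',A'')$ block is also centered, by independence of the columns, and the same bound applies. By Step 2, passing to general $\theta',\theta''$ changes this block by $\lesssim\nu$. Here we use that deleting the diagonal blocks of a matrix at most doubles its norm.

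**Step 4: the other second derivatives.** The Hessian of $f$ in $\theta'$ is block diagonal. Its $i$-th block consists of the contractions with $a_i'$, $b_i'$ and $c_i'$ of the tensor
$$T_i=\sum_{l\ne i}\tau_l,\qquad\tau_l=P_ia_l''\otimes b_l''\otimes c_l'' .$$
Let $\tau_l(x)$ be the contraction with a unit vector $x$ in any one mode. Whether or not one factor is replaced by $\Xi$,
$$\sum_l\mathbb E\|\tau_l(x)\|_F^2\lesssim\alpha^2.\tag{7}$$
In mode 1, this follows from $\|A''\|\le2\alpha$ and $\beta/m\lesssim\alpha^2$. Summing over a basis of $V_i$ shows that the weights $\mathbb E\|P_ia_l''\|^2\le4$ have sum $\lesssim m\alpha^2$. Then (4) gives (7) in modes 2 and 3.

After replacement, both variances of each unfolding of $T_i$ are $\lesssim\alpha^2$. One variance is (7) itself. For the other, use $(v^TQu)^2\le\|u\|^2\|Q^Tv\|^2$ and apply (7) to each column of $Q$. Hence the three unfoldings of $T_i$ have norm $\lesssim\alpha$.

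We now show that
$$\|T_i(\cdot,b_i',\cdot)\|+\|T_i(\cdot,\cdot,c_i')\|\lesssim\eta,\qquad\|T_i(a_i',\cdot,\cdot)\|\lesssim\nu^2.\tag{8}$$
These matrices are odd under negating $B$ or $C$, so they are centered. Replacing the contracting vector gives variances $\lesssim\alpha^2/m$, by the bound on the unfoldings. Replacing a factor of $\theta''$ gives a sum over $l$ of independent centered terms, and there are two cases.

- For a contraction in mode 2 or 3, the inner product in each term has mean square $\lesssim1/m$. By (7), the variances are $\lesssim\eta^2$.
- For a contraction in mode 1, these mean squares have maximum $\lesssim\nu^4$ and sum $\lesssim\alpha^2$. By (4), the variances are $\lesssim\nu^4$.

This proves (8).

**Step 5: closing the induction.** Let $E=\nabla_1f(\theta,\theta^*)-\chi\nabla_1f(\theta,\theta)$, where $\nabla_1$ is the gradient in the first argument. By (8), $\|E_i\|\lesssim\eta$. The update reads
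$$a_i^+=\langle b_i^*,b_i\rangle\langle c_i^*,c_i\rangle a_i^*+E_i^a,\qquad b_i^+\propto b_i^*+\frac{E_i^b}{\langle a_i^*,a_i\rangle\langle c_i^*,c_i\rangle},$$
and similarly for $c_i^+$. In particular, no truncation is active.

Substitute $\langle b_i^*,b_i\rangle=1-\|b_i-b_i^*\|^2/2$ and $b_i^*=b_i^*/\|b_i^*\|$, and likewise in mode 3. This gives $\delta_i^+=\psi(\theta_i^*,\delta_i,E_i)$, where $\psi$ has first and second derivatives $\lesssim1$ on $\|\delta_i\|,\|E_i\|\le L^{-3}$. Both $\psi$ and $\partial_\delta\psi$ vanish at $\delta_i=E_i=0$, for every $\theta_i^*$. Therefore
$$\|\psi\|\lesssim\|\delta_i\|^2+\|E_i\|,\qquad\|\partial_{\theta^*}\psi\|+\|\partial_\delta\psi\|\lesssim\|\delta_i\|+\|E_i\|,\qquad\|\partial_E\psi\|\lesssim1.\tag{9}$$
We check the three parts of (2).

- By (9), $\|\delta_i^+\|\lesssim\nu^3$.
- The chain rule, (6) and (8) give $\|dE\|\lesssim\nu^2$. Indeed, the only block of size $\nu$ acts on $dA^*=0$ or on $dA$, which has norm at most $\nu$. Then (9) gives $\|d\delta^+\|\lesssim\nu^2$.
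- We have $\|A^+\|\le\alpha+\|E^a\|$. In case (b), $E_i^a\in V_i$ gives $\|E^a\|\le\sqrt\beta\max_i\|E_i\|\lesssim\nu^3\alpha$. In case (a), $E^a=A^*W^*-\chi AW$, where the $r\times r$ matrices $W^*,W$ have the same norms as the corresponding $(A',A'')$ blocks. So $\|E^a\|\lesssim\nu\alpha$.

Each bound has a spare power of $\nu$, and $\Omega_{t+1}$ follows.

**Step 6: claim 2.** Take $\theta''=\theta^*$. The trilinear form $T_i$ is $\lesssim1$ on unit vectors. To see this, apply Lemma 1 once more. After replacing $B^*$ or $C^*$, each value of the form has variance $\lesssim1/m$ by (4), and a net of the three unit spheres has $e^{O(m)}$ points.

For $\chi=0$, the vector $E_i$ is the gradient of this form at $\theta_i$. By (8) at $\theta^*$, it is Lipschitz with constant $\lesssim\nu^{1/3}$ within distance $\nu^{1/3}$ of $\theta_i^*$. Consider the triples in this ball with $a\in V_i$ and unit $b,c$. By (9), $\mathcal T_0$ is $\tfrac12$-Lipschitz on this set and moves $\theta_i^*$ by $\lesssim\eta$, so it preserves the set.

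The starting point in claim 2 is within $\lesssim\nu^{2/5}$ of $\theta_i^*$, and so lies in the set. After $t_0$ steps, its distance to $\hat\theta_i$ is at most $2^{-t_0}\le e^{-2L}$.

**Step 7: claim 3.** The derivatives of $f$ are affine in each factor. Hence (6) and (8) hold when both arguments lie on the segment from $\theta^*$ to $\theta^t$. The third derivative of $f$ has norm $O(r)$ there and nearby. So both $\max_i\|E_i\|$ and the derivative of $E$ in $\theta$ remain $\lesssim\nu$ within Frobenius distance $e^{-L}$ of this segment. By (9), $\mathcal T_1$ is $\tfrac12$-Lipschitz between points of this convex neighborhood that have $a_i\in V_i$ and unit $b_i,c_i$.

Since $\mathcal T_1\theta^*=\theta^*$, we obtain $\|\theta^{2t_0}-\theta^*\|_F\le\sqrt r\,2^{-t_0}\le e^{-L}/2$. A point as in claim 3 starts within $e^{-L}/2$ of $\theta^{t_0}$, and stays that close to the reference trajectory for $t_0$ steps. It is then within $e^{-L}$ of $\theta^*$, and each further step halves its error. ∎

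### A.4 Proof of Proposition 3

Suppose that the list so far is correct, and that each stored $\hat p$ is within $\lesssim\eta$ of a signature of its component in $\ell_\infty$ norm. Define the distance from a signature $p$ to a query $q$ as $\big(\sum_s(p_{j_s}-w_s)^2\big)^{1/2}$.

**An ideal matrix.** Let $q$ have length at most $L$, and apply Proposition 1 to its atoms. Each $l\in F$ has $\omega_l\ge\Delta/10$, so $F\subseteq I$. Form $\bar M_q$ from $M_q$ by substituting the diagonal approximations for the $Y_j$, and $\bar B_F,\bar C_F$, with matching signs, for $B_F,C_F$. By Proposition 1 and claim 1 of Proposition 2,
$$\|M_q-\bar M_q\|\lesssim\eta+\Delta\big(\sqrt r\,e^{-2L}+\nu+\eta/\Delta\big)\lesssim\Delta\nu .$$
Hence this norm is at most $\zeta$.

The vectors $(\bar b_i,\pm\bar c_i)/\sqrt2$ are right singular vectors of $\bar M_q$. The squared singular value is the squared distance from $\pm D^Ta_i^*$ to $q$, plus $\Delta^2$ if $i\in F$. All the other singular values are at least $|w_1|\ge3\Delta/4$.

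A signature at distance less than $\Delta/2$ has $|p_{j_1}|>\Delta/4$. Its component therefore lies in $I$, and lies in $F$ if it is listed. Consequently, *the singular values of $\bar M_q$ below $\Delta/2$ are exactly the distances below $\Delta/2$ from unlisted signatures to $q$.* By Weyl's inequality, those of $M_q$ differ by at most $\zeta$.

With (1), this shows that the test in Step 1 succeeds exactly when some component is unlisted.

**Bisection.** Let $q$ have length $t<L-1$, with $\sigma_1(q)\le2t\gamma$. Let $N(q)$ count its singular values in $[0,\Delta/4-t\gamma]$, so that $1\le N(q)\le2m$.

If $\sigma_2(q)-\sigma_1(q)<\gamma$, then two unlisted signatures $p',p''$ are within $(2t+1)\gamma+\zeta$ of $q$. By (1), some atom $j$ has $|p_j'-p_j''|\ge\Delta$. Extend $q$ by this atom and the grid point nearest to $p_j'$, or to $p_j''$, to obtain $q'$ and $q''$. Both extensions are eligible, since $3\zeta\le\gamma$.

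No signature is within $\Delta/4$ of both $q'$ and $q''$, and extending a query never decreases a distance. Since $2\zeta\le\gamma$, it follows that
$$N(q')+N(q'')\le N(q).$$
The chosen extension thus at least halves $N$. The loop stops at length at most $1+\log_2(2m)$.

**The isolated component.** When the loop stops, the gap is at least $\gamma$. By Wedin's theorem, $u$ is, up to sign, within $O(\zeta/\gamma)$ of $(\bar b_i,\pm\bar c_i)/\sqrt2$ for an unlisted $i$. Since $\omega_i>\Delta/4$, the vector $u$ is within $\lesssim\sqrt\nu$ of $u^*=(b_i^*,\pm c_i^*)/\sqrt2$. Let $p$ be the corresponding signature.

Fix any atom $j$, and apply Proposition 1 to $\{j_1,j\}$. This gives a unit vector $\bar u$ within $\lesssim\nu^3$ of $u^*$ such that $e:=\|(H_j-p_j\mathrm{Id})\bar u\|\lesssim\eta$. The eigenvalues farther than $10e$ from $p_j$ carry weight at most $1/100$ for $\bar u$, and hence less than $1/2$ for $u$. Thus $|\hat p_j-p_j|\lesssim\eta$.

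In case (b), $|\langle D_j,a_i^*\rangle-X_{ji}|\le1/(4L\sqrt k)$, so thresholding $\hat p$ returns the support of $X_i$. Finally, the updates commute with negating two vectors of a triple. Claim 2 of Proposition 2 therefore completes the induction. ∎

### A.5 Proof of Theorem 1

Combine Proposition 3 with claim 3 of Proposition 2. The failure probability is at most $2e^{-2L}\le e^{-L}$. Step 1 examines $O(rLd/\zeta)$ queries, and $r$, $L$ and $1/\zeta$ are polynomially bounded in $n$ and $m$. ∎

### A.6 Proof of Theorem 2

Put $k'=\min(k,\sqrt n)$. Write $|Z|_L=(\mathbb E\|Z\|^L)^{1/L}$.

**Moments of a random code.** Let $a=Dx$, and let $a'$ be an independent copy. Then $\mathbb Eaa^T=\mathrm{Id}/n$, and $|a|_L\lesssim1$ by the Khintchine–Kahane inequality. For fixed $z$, Rosenthal's inequality and $k^{1/L}\le e$ give
$$|\langle a,z\rangle|_L\lesssim n^{-1/2}\|z\|+k^{-1/2}|\langle D_{j_1},z\rangle|_L .$$
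When $z$ is an atom, this is $\lesssim k^{-1/2}$. Apply the inequality again, conditionally on $z=a'$, to obtain
$$|\langle a,a'\rangle|_L\lesssim n^{-1/2}+k^{-1}\lesssim1/k'.\tag{10}$$
The variable $\|a\|^2-1$ is the off-diagonal part of the square of a sum of independent centered vectors. By decoupling, it satisfies the same bound.

**Proof of statement 2.** Except with probability $e^{-L}$, we have $N\le2\rho+L$. By (10), Markov's inequality and a union bound, all the vectors $Dx_i$ have norms in $[0.9,1.1]$ and pairwise inner products $\lesssim1/k$. The matrix Chernoff inequality, applied to these vectors truncated at norm $1.1$, gives $\|\sum_iDx_i(Dx_i)^T\|\lesssim1+\rho/n$.

Under the coherence assumption, Gershgorin's theorem gives $P_i\preceq2\sum_sD_{j_s}D_{j_s}^T$, where the sum runs over the atoms drawn for $x_i$. The Chernoff inequality then gives $\|\sum_iP_i\|\lesssim1+\rho k/n$.

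For $c_1$ large, $Y/4$ thus satisfies (H1)–(H4) with $8L$ in place of $L$. Theorem 1 recovers all the terms, and $2v_0$ is the one of largest norm. The total failure probability is $O((nm)^2e^{-L})\le e^{-L/2}$.

**Proof of statement 1.** Let $\ell=\lfloor\sqrt L/3\rfloor$.

*A polynomial in the weight.* For a univariate polynomial $Q$ of degree at most $\ell$, the Markov and Nikolskii inequalities read
$$|Q'(0)|\le2\ell^2\max_{[0,1]}|Q|,\qquad\max_{[0,1]}Q^2\le(\ell+1)^2\int_0^1Q^2 .$$
The interval $[0,1/L]$ therefore carries at most half of the integral, and $Q'(0)^2\lesssim\mathbb EQ(\lambda)^2$. By Riesz representation, there is a polynomial $p$ with
$$\mathbb Ep(\lambda)^2\lesssim1,\qquad\mathbb E[p(\lambda)\lambda^j]=\mathbf 1_{j=1}\quad(0\le j\le\ell).$$

*Comparison with Gaussian noise.* The pairs $(\lambda_i,v_i)$, $1\le i\le N$, form a Poisson process whose intensity $\mu$ is $\rho$ times their common law. Define
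$$\Psi(\lambda,v)=\frac{nm^2}{\rho}\,p(\lambda)\,v,\qquad\sigma^2=\frac{\rho}{nm^2\,\mathbb Ep(\lambda)^2}.$$
The covariance of $v$ is $\mathrm{Id}/(nm^2)$, so the coordinates of $\sigma\Psi$ are orthonormal for $\mu$. For any scalar polynomial $\phi$ of degree at most $\ell$, Taylor's formula gives
$$\int\big(\phi(y+\lambda v)-\phi(y)\big)\Psi\,d\mu=\nabla\phi(y).\tag{11}$$

Every square-integrable function $\Phi$ of a Poisson process satisfies
$$\mathbb E\Phi^2=\sum_{j\ge0}\frac1{j!}\int(\mathbb E\,\partial^j\Phi)^2\,d\mu^{\otimes j},$$
where $\partial^j$ is the iterated difference obtained by adding $j$ points (Last and Penrose, 2011). Take $\Phi=\mathbb E_{v_0}\phi(Y)$. Iterating (11) shows that $\int(\mathbb E\,\partial^j\Phi)\Psi^{\otimes j}d\mu^{\otimes j}=\mathbb E\nabla^j\phi(Y)$. The Jensen and Bessel inequalities then yield
$$\mathbb E\phi(Y)^2\ge\sum_{j=0}^\ell\frac{\sigma^{2j}}{j!}\|\mathbb E\nabla^j\phi(Y)\|_F^2.\tag{12}$$

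*Cumulants.* Let $\kappa_j$ be the $j$-th cumulant tensor of $Z=2v_0$, so that $\kappa_1=0$. Since $Z$ is independent of $Y-Z$, we have for small $z$
$$\mathbb E[Ze^{\langle z,Y\rangle}]=\big(\nabla_z\log\mathbb Ee^{\langle z,Z\rangle}\big)\,\mathbb Ee^{\langle z,Y\rangle}.$$
Comparing Taylor coefficients gives
$$\mathbb E[Z\phi(Y)]=\sum_{j=1}^\ell\frac1{j!}\,\kappa_{j+1}\big[\mathbb E\nabla^j\phi(Y)\big],$$
where the brackets contract $j$ indices. Apply this identity and (12) to each coordinate of $\hat v$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\langle\hat v(Y),Z\rangle\big)^2\le\Sigma\cdot\mathbb E\|\hat v(Y)\|_F^2,\qquad\Sigma=\sum_{j=1}^\ell\frac{\|\kappa_{j+1}\|_F^2}{j!\,\sigma^{2j}}.$$
Expanding the square now gives $\mathbb E\|\hat v(Y)-v_0\|_F^2\ge1-\Sigma/4$.

It remains to bound $\Sigma$. For an independent copy $Z'$, we have $\|\mathbb EZ^{\otimes j}\|_F^2=\mathbb E\langle Z,Z'\rangle^j$. By (10) and concentration on the sphere, $|\langle Z,Z'\rangle|_L\lesssim1/(mk')$. The moment–cumulant formula writes $\kappa_j$ as a combination of tensor products of moments, with coefficients whose absolute values sum to at most $j^j$. Hence, for $j\le\ell+1$,
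$$\|\kappa_j\|_F^2\le s^j\qquad\text{for some }s\lesssim\frac1{mk'}.$$
Finally, $s/\sigma^2\lesssim nm/(k'\rho)\le L^{-c_1}$. For $c_1$ large, $\Sigma\le s\sum_{j\ge1}(s/\sigma^2)^j\le1/m$. ∎
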